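# Social Distance Games on Networks of Bounded Clique-Width: Hardness for Every Non-Trivial Scoring Vector, and Quasi-Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In score-based social distance games, a welfare-maximizing partition of the agents can be computed in polynomial time on networks of bounded treewidth. These networks are sparse. We study networks of bounded clique-width, which may be dense.

We show that for every non-trivial scoring vector, welfare maximization is NP-hard on networks of clique-width at most 9, with or without individual rationality or Nash stability. For the utility function of Brânzei and Larson it is NP-hard on cographs.

We then prove an approximation meta-theorem for partitions into an unbounded number of parts. On networks of bounded clique-width, it gives quasi-polynomial-time approximation schemes for Cluster Editing, for Cluster Deletion, and for welfare maximization without stability constraints in three settings: the Brânzei–Larson function, all scoring vectors without negative entries, and an explicit family of vectors with negative entries. For the remaining vectors we obtain only an additive guarantee.

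## 1 Introduction

Social distance games, introduced by Brânzei and Larson [2], describe agents who prefer coalitions whose members are close to them in a social network. Flammini et al. [8] allowed other ways of weighting the distances. Ganian et al. [10] dropped the normalization by coalition size and allowed negative scores, so that distant agents can be unwelcome. Their main theorem is that, for each fixed scoring vector, an outcome of maximum social welfare can be found in polynomial time on networks of bounded treewidth.

A network of bounded treewidth cannot contain one large group of mutual friends, although such groups are what homophily produces. The standard way to admit them is to pass to *clique-width*, which is bounded whenever treewidth is [4]. Many algorithms survive this step. In particular, Rao [20] showed that partitioning into arbitrarily many parts, each with a fixed property definable in monadic second-order logic (MSO), is polynomial on graphs of bounded clique-width. Thus the diameter constraints of the model are no obstacle. What remains unclear is whether welfare can be optimized.

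**Our Contribution.** We first settle the exact problem for all scoring vectors. Apart from the trivial vectors, for which singletons or connected components are always optimal, every vector gives an NP-hard problem on networks of clique-width at most 9 (Theorem 6). This also holds if the outcome must be individually rational or Nash stable. The idea is that group sizes can serve as addresses. Welfare rewards pairing large groups with large groups, so a single complete bipartite subgraph can simulate an arbitrary matching. We also prove hardness on cographs for the Brânzei–Larson function (Proposition 10).

Next, we prove a quantitative counterpart of Rao's theorem (Theorem 11). Fix a bound on the clique-width and finitely many MSO-definable counts attached to a set of agents. In quasi-polynomial time we compute a list of partitions such that *every* partition is imitated by one on the list, part by part and count by count, within a factor $1+\varepsilon$. Lists of quasi-polynomial length are necessary. This yields quasi-polynomial-time approximation schemes on bounded clique-width for the Brânzei–Larson function, for Cluster Editing and for Cluster Deletion (Corollary 13).

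Negative scores need a further argument, because welfare may be a small difference of two large counts. We exclude such cancellation for the vectors that we call *tame*, and obtain an approximation scheme for unconstrained welfare maximization for each of them (Theorem 12). The condition involves the parity of the last distance with a positive score and, through Turán's theorem, divisibility. Tame vectors include all vectors without negative entries, as well as $(1,0,-1)$ and $(1,1,-1,-1,-1,-1)$ from [10]. They do not include $(1,-3)$, for which we prove only an additive bound.

The closest hardness results concern vectors that tolerate only direct friends. Lafond, López Sánchez and Luo [16] proved Cluster Editing NP-hard on cographs, and Lemma 8 and Proposition 10 use their construction. The vector $(1)$ gives Cluster Deletion. This problem is polynomial on cographs [11], and Konstantinidis and Papadopoulos [15] asked about several larger classes. Galesi et al. [9] proved it NP-hard on permutation graphs by joining a graph to cliques of graded sizes, a device that we also use. Their reduction, combined with the hardness of Chromatic Sum in [6], already gives hardness of the vector $(1)$ for some constant clique-width. Lemma 9 sharpens this to distance-hereditary graphs. We know of no earlier hardness result on bounded clique-width for vectors with a non-negative second entry.

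On the algorithmic side, rounding counters along a decomposition goes back to Lampis [17]. Dreier, Ganian and Hamm [7] turned it into a meta-theorem, using decompositions of logarithmic height, for queries with a fixed number of free set variables. The clique-width algorithm for Cluster Editing in [16] likewise needs a fixed number of clusters. To handle arbitrarily many parts we store multisets of rounded records, as is done in vehicle routing [14].

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$. Unless stated otherwise, pairs of agents are ordered.

**Social Distance Games.** A network is a graph $G=(N,E)$ on $n$ agents. A *scoring vector* is a fixed non-increasing integer sequence $s=(s_1,\dots,s_\delta)$. We put $s(d)=s_d$ for $d\le\delta$ and $s(\infty)=-\infty$. For finite $d>\delta$, a *closed* vector has $s(d)=-\infty$ and an *open* vector has $s(d)=s_\delta$. Both variants come from [10].

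An *outcome* $\Pi$ is a partition of $N$ into coalitions. Let $\operatorname{dist}_C$ denote distance in $G[C]$. The utility of $v$ in a coalition $C$ is
$$u(v,C)=\sum_{v'\in C\setminus\{v\}}s(\operatorname{dist}_C(v,v')).$$
The *social welfare* $\mathrm{SW}(\Pi)$ is the sum of all utilities, and $\mathrm{OPT}(G)$ is its maximum. We write $\mathrm{SW}=\mathrm{SW}^+-\mathrm{SW}^-$, where $\mathrm{SW}^+$ is the sum of the positive scores. Applied to a network, $\mathrm{SW}$ and $\mathrm{SW}^+$ refer to its grand coalition.

An outcome is *individually rational* if no utility is negative. It is *Nash stable* if no agent gains by moving to another coalition or by staying alone. Given $G$ and $b$, the problem $s$-SDG-WF asks for an outcome of welfare at least $b$. The problems $s$-SDG-WF-IR and $s$-SDG-WF-Nash add the respective stability requirement.

A vector is *trivial* if $s_1\le0$, or if it is open and $s_\delta\ge0$. Singletons or connected components, respectively, are then optimal. For a non-trivial vector let
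$$p=\max\{d:s(d)>0\},\qquad z=\max\{d:s(d)\ge0\}.$$

The *Brânzei–Larson* utility is $\frac1{|C|}\sum_{v'\in C\setminus\{v\}}1/\operatorname{dist}_C(v,v')$, with $1/\infty=0$.

A *quasi-polynomial-time approximation scheme* (QPTAS) achieves ratio $1\pm\varepsilon$ in time $2^{(\log n)^{O(1)}}$ for every fixed $\varepsilon>0$.

**Structural Parameters.** A graph has *clique-width* at most $k$ if it can be built with $k$ labels by four operations: creating a labelled vertex, taking disjoint unions, joining two different labels completely, and renaming a label. Cographs are built from single vertices by disjoint unions and complete joins, and have clique-width at most 2. Distance-hereditary graphs are built from one vertex by adding twins and pendant vertices [1], and have clique-width at most 3 [13].

The *classes* of a set $U\subseteq N$ are obtained by grouping its agents according to their neighbourhoods outside $U$.

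**Logic.** MSO formulas speak about adjacency and labels, and quantify over vertices and vertex sets. Consider a graph $H$ with labels in $[w]$, a set $X\subseteq V(H)$ and a possibly empty tuple $\bar a$ of vertices. The *$q$-type* of $(H,X,\bar a)$ records which formulas of quantifier rank at most $q$ it satisfies. For fixed $w$, $q$ and tuple length there are finitely many types. We use the following form of the Feferman–Vaught theorem.

**Proposition 1** ([3, 18]). *Let $H$ arise from the disjoint union of labelled graphs $H_1,H_2$ by joining prescribed labels of $H_1$ to prescribed labels of $H_2$, and then renaming the labels on each side. Let $\bar a_i$ be the subtuple of $\bar a$ in $H_i$. The $q$-type of $(H,X,\bar a)$ can be computed from this operation, the positions of $\bar a$ that lie in $H_1$, and the $q$-types of $(H_i,X\cap V(H_i),\bar a_i)$ for $i=1,2$.*

We also need balanced decompositions. The next lemma is essentially known [5], and we include a proof of the form that we use. For a tree whose leaves are the agents, $V_t$ denotes the set of leaves below a node $t$.

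**Lemma 2.** *For every $k$ there is $w$ with the following property. Given a network of clique-width at most $k$, one can compute in polynomial time a rooted binary tree whose leaves are the agents, such that every $V_t$ has at most $w$ classes, and $|V_t|\le(2/3)^{\lfloor j/3\rfloor}n$ if $t$ has depth $j$.*

*Proof.* A construction of $G$ with $k'\le2^{3k+2}$ labels can be found in polynomial time [19]. Its unions form a binary tree whose leaf sets $U_t$ have at most $k'$ classes.

A *piece* is a set $U_t$, or a set $U_t\setminus U_{t'}$ with $t'$ below $t$. It has at most $w=k'2^{k'}$ classes, because the neighbours of an outside agent in $U_{t'}$ form a union of classes of $U_{t'}$. It suffices to break any piece $U$ with $|U|\ge2$ into pieces of size at most $\frac23|U|$, using at most three levels of binary splits.

If $U=U_t$, split off a set $U_{t'}$ whose size lies between $\frac13|U|$ and $\frac23|U|$.

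If $U=U_t\setminus U_{t'}$, let $u$ be the lowest node on the $t$–$t'$ path with $|U_u\setminus U_{t'}|>|U|/2$. Let $u_1$ be its child towards $t'$ and $u_2$ its other child. First split off $U_{u_1}\setminus U_{t'}$, and then $U_t\setminus U_u$, skipping empty sets. Both have size at most $|U|/2$. The remainder $U_{u_2}$ is a single agent or is split as in the first case. ∎

## 3 Structural Properties of Outcomes

We start with the standard fact that twins belong together. For symmetric weights $\omega(v,v')\in\mathbb Z\cup\{-\infty\}$, let $\omega(\Pi)$ be the total weight of the pairs of distinct agents that share a coalition.

**Lemma 3.** *Let $K$ be a set whose internal weights are positive, such that each agent outside $K$ has the same weight to all members of $K$. If $\omega(\Pi)$ is finite and $\Pi$ splits $K$, then some $\Pi'$ has $\omega(\Pi')\ge\omega(\Pi)+2(|K|-1)$.*

*Proof.* Among the coalitions that meet $K$, choose one whose agents outside $K$ have the largest total weight to a member of $K$. Move all of $K$ there. The weight between $K$ and the other agents does not decrease, and at least $2(|K|-1)$ pairs inside $K$ are newly united. ∎

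The rest of this section shows that positive and negative scores cannot nearly cancel in an optimal outcome, provided that the vector is of the following kind.

**Definition.** A non-trivial vector is *tame* if it has no negative entry, or if it has one and satisfies one of these conditions:

- **(a)** $s(2p)\ge0$.
- **(b)** $s(p+1)<0$ and $p$ is even.
- **(c)** $s(p+1)<0$, $p$ is odd, $\lambda=-s(p+1)/s(p)$ is not an integer, and $\lambda<1$ or $s(2p)>-\infty$.

In particular, a non-trivial open vector without zero entries is tame unless $p$ is odd and $s_p$ divides $s_{p+1}$.

In the next two lemmas, $H$ is a network of clique-width at most $k$ with $m\ge2$ agents. All constants depend only on $s$ and $k$.

**Lemma 4.** *If $s$ satisfies (a), then $\mathrm{SW}^+(H)=O(\log m)\cdot\mathrm{OPT}(H)$.*

*Proof.* Apply Lemma 2 to $H$ and number the classes of each $V_t$. For every pair at distance at most $p$, fix a shortest path, and let $t$ be the lowest node such that $V_t$ contains it. The path uses an edge from a class $A$ of the first child of $t$ to a class $B$ of the second child. Then $A$ is complete to $B$. Assign to the pair the triple formed by the depth of $t$ and the numbers of $A$ and $B$.

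There are $O(\log m)$ triples, so one of them is assigned to $\Omega(\mathrm{SW}^+(H)/\log m)$ pairs. For each node $t$ that occurs with this triple, form a coalition from all agents within distance $p-1$ of $A\cup B$ in $H[V_t]$.

These coalitions are disjoint, since their nodes have equal depth. Each has diameter at most $2(p-1)+2=2p$, so no score is negative. Each contains the paths of the pairs assigned to it, and every such pair scores at least 1. ∎

**Lemma 5.** *If $s$ satisfies (b) or (c) and $\mathrm{SW}(H)\ge0$, then $\mathrm{OPT}(H)=\Omega(m^2)$.*

*Proof.* Since $H$ is connected, $\mathrm{OPT}(H)\ge2$. So we may assume that $m$ exceeds any given constant. Let $r=\lfloor p/2\rfloor$. Let $\ell=1$ in case (b) and $\ell=\lceil\lambda\rceil$ in case (c). As scores are integers,
$$(\ell-1)s(p)+s(p+1)\le-1,\qquad\text{and in case (c)}\quad \ell s(p)+s(p+1)\ge1.\tag{1}$$
Put $\alpha=1/(4\ell(s_1-s(p+1)))$.

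*Cells.* Cutting the tree of Lemma 2 at constant depth partitions $H$ into a constant number of *regions*, each with at most $\alpha m$ agents and at most $w$ classes. Divide each region $U$ into *cells*. Two agents share a cell if they have the same distance in $H[U]$ to every class of $U$, where all values of at least $p$ are identified.

Let $K$ be a constant bound on the number of cells, and let $\beta=\alpha/K$. A cell is *big* if it has at least $\beta m$ agents. With $\sigma=\max_{d\le\delta}|s_d|$, put $\gamma=\beta^2/(2\sigma\ell(\ell+1))$.

A ball of radius $r$ in $H$ is a coalition of diameter at most $p$. If some such ball has at least $\gamma m$ agents, we are done. Assume that none does.

*Linked cells.* Let $X\subseteq U$ and $Y\subseteq U'$ be big cells in different regions. Suppose that $x\in X$ and $y\in Y$ are joined by a shortest path of length $d\le p$. Let the path first leave $U$ after $i$ steps inside it, through an edge $ab$.

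Every agent of $X$ reaches the class of $a$ within $i$ steps inside $U$, and therefore reaches $b$ within $i+1$ steps. Symmetrically, if the path ends with $j$ steps inside $U'$, then $Y$ lies in a ball of radius $j+1$. Rerouting the two ends in this way shows that all pairs in $X\times Y$ have distance $d$.

Since balls of radius $r$ are small, $i,j\ge r$. But $i+j+1\le d\le p$. Hence $p$ is odd, $d=p$, $i=j=r$, and $ab$ is an edge from $U$ to $U'$. In this situation we call $X$ and $Y$ *linked*.

*Counting.* Let $e$ be the number of pairs of agents in linked cells. At most $3\alpha m^2$ pairs, including the diagonal ones, lie in a common region or involve a cell that is not big. All remaining pairs score at most $s(p+1)$. Thus
$$\mathrm{SW}(H)\le s(p+1)m^2+(s(p)-s(p+1))\,e+3\alpha(s_1-s(p+1))\,m^2.$$
If $e\le(1-1/\ell)m^2$, then (1) bounds the right side by $-m^2/\ell+3m^2/(4\ell)<0$, a contradiction. This finishes case (b), where $e=0$. In case (c), Turán's theorem now gives $\ell+1$ pairwise linked cells.

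*A good coalition.* Choose $\mu=\lceil\beta m\rceil$ *core* agents from each of these cells. For every two of the cells, say $X\subseteq U$ and $Y\subseteq U'$ with edge $ab$ as above, add the following paths of length at most $r$:

- from each core agent of $X$, a path inside $U$ to the class of $a$;
- from each core agent of $Y$, a path inside $U'$ to the class of $b$.

These two classes are complete to each other. Call the resulting coalition $D$. Every added agent is within distance $r$ of the relevant $a$ or $b$, so at most $\ell(\ell+1)\gamma m$ agents are added.

Inside $D$, core agents of different cells are within distance $p$, and core agents of the same cell are within distance $2r+2=p+1$. Every other agent is within distance $r$ of a core agent, so $D$ has diameter at most $2p$. If $\lambda<1$, there are only two cells and the diameter is at most $p+1$. In both cases of (c), all scores in $D$ are therefore at least $-\sigma$. By (1), the welfare of $D$ is at least
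$$(\ell+1)\mu^2\big(\ell s(p)+s(p+1)\big)-2\sigma\ell(\ell+1)\gamma m^2\ge\beta^2m^2.\qquad∎$$

## 4 Computing Optimal Outcomes

### 4.1 Intractability

**Theorem 6.** *For every non-trivial scoring vector $s$, closed or open, the problems $s$-SDG-WF, $s$-SDG-WF-IR and $s$-SDG-WF-Nash are NP-complete on networks of clique-width at most 9.*

Membership in NP is clear. Lemmas 7–9 prove hardness and together cover all non-trivial vectors. Each reduction maps Yes-instances to instances with a Nash stable outcome of welfare at least $b$. It maps No-instances to instances where no outcome at all reaches $b$. This handles the three problems at once.

We use two NP-hard problems [12].

- In Exact Cover by 3-Sets (X3C), we are given $m$ triples that cover $[3q]$, and ask whether $q$ of them cover it.
- In 3-Partition, we are given unary integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ with sum $mB$, and ask whether they can be divided into $m$ groups of sum $B$.

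**Lemma 7.** *If $z\ge2$, the three problems are NP-hard on networks of clique-width at most 9.*

*Proof.* We reduce from X3C.

*Hubs and small agents.* Each triple $T$ has a *home hub* $h_T$. There are also $3m$ *pool hubs*, and each pool hub $h$ has an *address* $y_h$. Each of $1,\dots,3q$ is used once as an address, and the other $3(m-q)$ addresses are 0.

A *token of load $x$* consists of a *connector* and $x+1$ *followers* adjacent to it. Each triple $T$ has three *real* tokens, whose loads are the elements of $T$, and three *dummy* tokens of load 0.

The hub $h_T$ has nine *guards*, one for each choice of a real and a dummy token of $T$. Such a guard is adjacent to the two chosen connectors and to all followers of the tokens of $T$. Each pool hub has one guard, adjacent to all connectors and followers in the network.

Connectors, followers and guards are the *small* agents. They have *colours* 1, 2 and 3, respectively. Let $\nu\ge24m$ be their number. A guard is *admissible* at its own hub only. The agents of a token are admissible at the home hub of their triple and at every pool hub.

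*Bodies.* Put $\Lambda=3\nu^2$ and
$$w_h=2\Lambda y_h\ \text{ for pool hubs},\qquad w_{h_T}=\left\lfloor\Lambda\,\frac{\sum_{e\in T}e^2}{\sum_{e\in T}e}\right\rfloor.$$
Let $W=\max_hw_h$ and $M=10s_1\nu(W+\nu)$.

The *body* of a hub $h$ consists of a clique of size $M^z$, called the *anchor*, and one *leg* for each colour $c$. The leg is a sequence of cliques $L_{c,1},\dots,L_{c,z-1}$. Here $|L_{c,i}|=M^i$, except that $|L_{2,1}|=M+w_h$. Consecutive cliques of a leg are complete to each other, and $L_{c,z-1}$ is complete to the anchor. The *port* $L_{c,1}$ is complete to the small agents of colour $c$ that are admissible at $h$.

This defines $G$, which has polynomial size. Give small agents level 0, the cliques $L_{c,i}$ level $i$, and anchors level $z$. For $0\le i<z$, the number $n_i$ of agents of level at most $i$ satisfies $n_i\le2\nu M^i$.

*Distances.* Levels change by at most one along an edge, and a leg can be entered only through its port or its anchor. This gives the following facts. In (D2) and (D3), $C$ consists of the body of $h$ and some small agents admissible at $h$.

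- **(D1)** The anchor of $h$ has distance more than $z$ in $G$ from every agent that is neither in the body of $h$ nor admissible at $h$.
- **(D2)** A small agent $v\in C$ of colour $c$ has distance $z$ from the anchor and distance $i$ from $L_{c,i}$. Let $c'\ne c$. If $v$ has a neighbour of colour $c'$ in $C$, its distance from $L_{c',i}$ is $i+1$. Otherwise, its distance in $G[C]$ from $L_{c',z-1}$ is more than $z$.
- **(D3)** If $C$ contains adjacent small agents of colours $c\ne c'$, then $L_{c,i}$ and $L_{c',i'}$ have distance $\min\{2z-i-i',\,i+i'+1\}\le z$.

By the same reasoning, the exact values in (D2) and (D3), as well as distances along a leg up to the anchor, cannot be shortened in $G$.

Let $\omega(v,v')=s(\operatorname{dist}_G(v,v'))$ if this distance is at most $z$, and $\omega(v,v')=-1$ otherwise. Then $\mathrm{SW}(\Pi)\le\omega(\Pi)$ for every outcome.

Every small agent admissible at $h$ has neighbours of both other colours that are admissible at $h$. Hence $\omega$ is non-negative within a body, and between a body and its admissible agents. The total weight from such an agent to the body of $h$ is
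$$\kappa_2+s_1w_h\ \text{ for colour }2,\qquad\kappa_c+s(2)w_h\ \text{ for colour }c\in\{1,3\},\tag{2}$$
where $\kappa_c$ does not depend on $h$.

*Proper outcomes.* An outcome is *tidy* if it has one coalition per hub, consisting of the body and of small agents admissible there. By (2), the $\omega$-values of any two tidy outcomes differ by at most $2s_1\nu(W+\nu)<M$.

A tidy outcome is *proper* if every small agent has neighbours of both other colours in its coalition. In a proper outcome, followers stay with their connector. Because of the guards, each pool hub holds at least one token, and each home hub keeps all its real tokens or all its dummy tokens. There are only $6m$ tokens. So each pool hub holds exactly one token, and each home hub keeps exactly its real tokens or exactly its dummy tokens.

Conversely, every such distribution of tokens is proper. In its coalitions, any two small agents are within distance 2: through a port if they have the same colour, and otherwise directly or through a guard or follower. Together with (D2) and (D3), this shows that the coalitions have diameter at most $z$ and that $\mathrm{SW}=\omega$ on proper outcomes.

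*Optimal outcomes are proper.* We claim that every outcome that is not tidy can be changed so that $\omega$ grows by at least $M$.

If a clique of a body is split, this follows from Lemma 3. So assume that none is split. If two anchors share a coalition, move one of them to a new coalition. This gains at least $2M^z(M^z-s_1n_{z-1})\ge M$.

Otherwise, consider the *blocks*, that is, the cliques of the bodies and the single small agents. A block is *placed* if it is with the anchor of its own hub or, for a small agent, of a hub at which it is admissible. Since the outcome is not tidy, some block is not placed. Take such a block $K$ of maximum level $i<z$, and move it to a coalition in which it is placed. We compare the total weight from one agent of $K$ to the other blocks of its coalition.

- Before the move, this weight is at most $s_1n_i$. Indeed, if the coalition contains an anchor, then (D1) gives the bound $-M^z+s_1n_{z-1}\le0$. If it does not, it contains no agent of level above $i$.
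- After the move, the weight is at least $M^{i+1}-n_i$. The agents of level above $i$ in the new coalition are exactly those of the relevant body. They have non-negative weight to $K$, and at least $M^{i+1}$ of them are adjacent to $K$.

The gain is at least $2(M^{i+1}-(s_1+1)n_i)\ge M$, which proves the claim.

The maximum of $\omega$ is therefore attained by a tidy outcome, and exceeds the value of any proper outcome by less than $M$. By the claim, an outcome that is not tidy has lower welfare than every proper outcome. The same holds for a tidy outcome that is not proper, since (D2) gives $\mathrm{SW}\le\omega-2M$ for it.

*Welfare of proper outcomes.* Let $x_h$ be the total load at $h$. The numbers of tokens and guards at each hub are the same in all proper outcomes. By (2),
$$\mathrm{SW}=b_0+2s_1\sum_hw_hx_h+\theta,\qquad0\le\theta\le s_1\nu^2,$$
where $b_0$ does not depend on the outcome and $\theta$ accounts for pairs of small agents.

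A home hub that keeps its real tokens contributes $\Lambda\sum_{e\in T}e^2$ to $\sum_hw_hx_h$, up to a rounding loss of less than $\sum_{e\in T}e$. All other real tokens are in the pool. With $Q=\sum_T\sum_{e\in T}e^2$, we get
$$\sum_hw_hx_h=\Lambda\Big(Q-\sum_{\text{pool}}x_h^2+\sum_{\text{pool}}2x_hy_h\Big)-\theta',\qquad0\le\theta'\le\nu.$$
Hence, for a number $b_1$ computable in polynomial time,
$$\Big|\,\mathrm{SW}-b_1+2s_1\Lambda\sum_{\text{pool}}(x_h-y_h)^2\Big|\le2s_1\nu^2.$$
Set $b=b_1-2s_1\nu^2$. Since $\Lambda=3\nu^2$, a proper outcome reaches $b$ exactly when $x_h=y_h$ at every pool hub. In that case, the triples that release their real tokens form an exact cover. Conversely, an exact cover yields such an outcome.

*Stability.* Every proper outcome is Nash stable. All its utilities are non-negative. Suppose that an agent moves to the coalition of another hub $h$.

If the agent is not admissible at $h$, its new utility is at most $-M^z+s_1n_{z-1}<0$ by (D1). Otherwise it is a connector that arrives without its followers, or a follower that arrives without its connector. If its colour is $c$, then (D2) and (2) bound its new utility by $\kappa_c+s_1(W+\nu)-M<\kappa_c$. Its old utility is at least $\kappa_c$.

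*Clique-width.* For a triple $T$, give the six connectors labels $1,\dots,6$. Create its followers and then its guards with the temporary label 7, add their edges, and store them under labels 8 and 9. Then rename so that every small agent is labelled by its colour.

A body can be built with ports labelled $4,5,6$ and everything else labelled 7, using 8 and 9 as working labels along the legs.

For a home hub, unite the body with the small agents of its triple, join 1–4, 2–5 and 3–6, and rename $3,\dots,6$ to 7. For a pool hub, add its guard with label 3, join 3–6, and rename 6 to 7. Finally, unite everything and join 1–3, 2–3, 1–4 and 2–5. ∎

For the next reduction, take an instance of 3-Partition and put $\nu=mB$. Let $J_M$ be the complete join of two graphs: the disjoint union of $m$ *large* cliques of size $M$, and the disjoint union of *item* cliques of sizes $a_1,\dots,a_{3m}$. This is the cograph used in [16].

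**Lemma 8.** *If $z=1$ and $s(2)$ is finite, the three problems are NP-hard on cographs.*

*Proof.* Take $J_M$ with $M=(s_1-s(2))\nu+1$. Give edges weight $s_1$ and non-edges weight $s(2)<0$. Then $\mathrm{SW}\le\omega$.

By Lemma 3, an outcome that maximizes $\omega$ splits no large clique and no item. It keeps the large cliques apart, because $M>s_1\nu$. It puts every item with a large clique, because $s_1M+s(2)\nu>s_1\nu$.

For an outcome of this form, let $x_h$ be the number of item agents with the $h$-th large clique. Then $\mathrm{SW}=\omega=b_0+s(2)\sum_hx_h^2$, where $b_0$ does not depend on the outcome. So welfare $b=b_0+s(2)mB^2$ is attainable exactly when all $x_h$ can equal $B$.

Such a balanced outcome is Nash stable. An item agent has utility greater than $s_1M+s(2)B>0$, and this is what it would get in another coalition. An agent of a large clique has positive utility and would get $s(2)M+s_1B<0$. ∎

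**Lemma 9.** *For the closed vector $(s_1)$ with $s_1>0$, the three problems are NP-hard on distance-hereditary graphs. In particular, so is Cluster Deletion.*

*Proof.* Outcomes of finite welfare are partitions into cliques, and the goal is to maximize $\sum_C|C|^2$. Optimal outcomes are Nash stable, since an improving move raises the welfare by twice the gain of the moving agent. We reduce from X3C.

For each triple $T=\{e_1>e_2>e_3\}$, create *small* cliques $A_1,A_2,A_3$ of sizes $3,2,1$, and $B_1,B_2,B_3$ of sizes $4e_1-2>4e_2-1>4e_3$. Make every $A_i$ complete to every $B_j$ of the same triple. Let $\nu$ be the total size of all small cliques, and let $\Lambda=\nu^2$. Add the following *large* cliques, which are mutually non-adjacent.

- Each triple $T$ has a clique $Z_T$ of size $M+\Lambda t_T$, where $t_T=\sum_{e\in T}(8e+1)$. It is complete to the clique $A_1$ of $T$.
- An element $e$ lying in $d_e$ triples has one *pool* clique with address $4e+1$ and $d_e-1$ pool cliques with address $4e$. A pool clique $h$ with address $y_h$ has size $M+6\Lambda y_h$ and is complete to all small cliques.

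Here $M=6\Lambda(2\nu\max_hy_h+\sum_Tt_T)+\nu^2+1$.

To see that the graph is distance-hereditary, contract each of these cliques to a vertex and delete the pendant vertices $Z_T$. Repeatedly merging twins then leaves a star.

By Lemma 3, an optimal outcome splits none of these cliques. For such an outcome, let $\nu'$ be the number of small agents that are with a large clique. Let $x_h$ be the number that are with the pool clique $h$. Then
$$\sum_C|C|^2=\sum_{K\text{ large}}|K|^2+2M\nu'+6\Lambda\Phi+\theta,\qquad0\le\theta\le\nu^2,$$
where $\Phi$ is $\sum_h2x_hy_h$ plus the sum of $t_T$ over the triples whose $A_1$ is with $Z_T$. Put
$$\Phi^*=\sum_hy_h^2+\sum_T\sum_{e\in T}(4e+1)^2.$$
By the choice of $M$ and $\Lambda$, the value $\sum_K|K|^2+2M\nu+6\Lambda\Phi^*$ is reached exactly when $\nu'=\nu$ and $\Phi\ge\Phi^*$.

Suppose that $\nu'=\nu$. A pool clique is joined by agents of at most one triple, namely by at most one $A_i$ and at most one $B_j$. Therefore
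$$\Phi=\sum_hy_h^2-\sum_h(x_h-y_h)^2+\sum_T\Phi_T.$$
Here $\Phi_T$ is the sum of the squared sizes of the groups that $T$ sends to the pool, plus $t_T$ if its $A_1$ is with $Z_T$.

By the rearrangement inequality, $\Phi_T\le\sum_{e\in T}(4e+1)^2$, with equality in exactly two cases:

1. The groups are $A_1\cup B_1$, $A_2\cup B_2$ and $A_3\cup B_3$. Their sizes are $4e+1$ for $e\in T$.
2. $A_1$ is with $Z_T$, and the groups are $A_2\cup B_1$, $A_3\cup B_2$ and $B_3$. Their sizes are $4e$ for $e\in T$.

Thus $\Phi\ge\Phi^*$ holds exactly when every triple is in one of these cases and all $x_h=y_h$. This can be arranged exactly when the triples in the first case form an exact cover. ∎

This completes the proof of Theorem 6. Normalizing the utilities does not remove the difficulty.

**Proposition 10.** *Maximizing welfare under the Brânzei–Larson utility is NP-hard on cographs.*

*Proof.* Take $J_M$ with $M=\nu^4$. Let $f(C)$ count the pairs of distinct non-adjacent agents in $C$. The welfare of $\Pi$ is at most
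$$n-|\Pi|-\sum_{C\in\Pi}\frac{f(C)}{2|C|},$$
with equality if all coalitions have diameter at most 2. Put $F=mB^2-\sum_ia_i^2$ and $\rho=F/(2(M+B))\le1/(2\nu^2)$. A 3-partition gives welfare $n-m-\rho$.

Conversely, let $\Pi$ reach this value. Then $|\Pi|\le m$. If $|\Pi|<m$, some coalition contains $c>M+M/m$ agents of large cliques. Its term in the sum is at least
$$\frac{c(c-M)}{2(c+\nu)}\ge\frac M{4m}>m+1,$$
which is impossible. So $|\Pi|=m$, and the sum is at most $\rho$.

A coalition that meets two large cliques, in $c\ge2$ agents altogether, has a term of at least $c/(2(c+\nu))\ge1/(\nu+2)>\rho$. Hence every coalition contains one whole large clique and meets no other.

Let the $h$-th coalition contain $x_h$ item agents, $a_{ih}$ of them from item $i$. Then $\sum_Cf(C)=\sum_hx_h^2-\sum_{i,h}a_{ih}^2\ge F$, with equality only for a 3-partition. Otherwise the sum is at least $(F+1)/(2(M+\nu))$, which exceeds $\rho$ because $M>F\nu$. ∎

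### 4.2 An Approximation Meta-Theorem

For an MSO formula $\varphi(X,x_1,\dots,x_j)$ and a set $C\subseteq N$, let $\#\varphi(C)$ be the number of tuples $\bar a\in N^j$ with $G\models\varphi(C,\bar a)$. The tuples may contain agents outside $C$.

Two non-negative numbers are *$\gamma$-close* if each is at most $\gamma$ times the other. In particular, zero is close only to zero.

**Theorem 11.** *Fix $k$ and MSO formulas $\varphi_1,\dots,\varphi_d$, each with one free set variable and any number of free vertex variables. Given a network of clique-width at most $k$ and $\varepsilon\in(0,1)$, one can compute in time $2^{(\log n/\varepsilon)^{O(1)}}$ a list of outcomes with the following property. For every outcome $\Pi$, there are a listed outcome $\Pi'$ and a bijection $C\mapsto C'$ from $\Pi$ to $\Pi'$ such that $\#\varphi_i(C)$ and $\#\varphi_i(C')$ are $(1+\varepsilon)$-close for all $C$ and $i$.*

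*Proof.* Let $q$ bound the quantifier ranks, and let $r\ge1$ bound the numbers of free vertex variables. Take the tree of Lemma 2, of height $h=O(\log n)$, and put $\eta=\varepsilon/(4rh)$.

Let $G_t$ be $G[V_t]$, labelled by the classes of $V_t$. Suppose that $t$ has children $t_1,t_2$. Adjacency between $V_{t_1}$ and $V_{t_2}$ depends only on the labels, and each class of a child lies within one class of $V_t$. So $G_t$ arises from $G_{t_1}$ and $G_{t_2}$ as in Proposition 1.

*Profiles.* Let $X\subseteq V_t$, and let $\tau$ be a $q$-type for tuples of length $j\in\{0,\dots,r\}$. Let $N_\tau(X)$ count the tuples $\bar a\in V_t^j$ for which $(G_t,X,\bar a)$ has type $\tau$. These constantly many numbers form the *profile* of $X$.

Call $X,X'\subseteq V_t$ *$\gamma$-similar* if $N_\tau(X)$ and $N_\tau(X')$ are $\gamma^j$-close for every $j$ and every type $\tau$ of length $j$. Since types record membership in the set, similar sets are both empty or both non-empty.

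By Proposition 1, for $X_1\subseteq V_{t_1}$ and $X_2\subseteq V_{t_2}$,
$$N_\tau(X_1\cup X_2)=\sum_{\tau_1,\tau_2}c_{\tau,\tau_1,\tau_2}\,N_{\tau_1}(X_1)\,N_{\tau_2}(X_2).$$
The coefficients are non-negative integers that depend only on $t$ and the types, and the lengths of $\tau_1$ and $\tau_2$ add up to that of $\tau$. This formula lets us compute profiles. It also shows:

> (∗) If $X_i$ and $X_i'$ are $\gamma$-similar for $i=1,2$, then so are $X_1\cup X_2$ and $X_1'\cup X_2'$.

The *rounded profile* replaces each non-zero entry by the integer part of its logarithm to base $1+\eta$, and marks the zero entries. Entries of length 0 equal 0 or 1, so sets with equal rounded profiles are $(1+\eta)$-similar. There are $R=(\log n/\eta)^{O(1)}$ rounded profiles.

*The algorithm.* Pad every partition of $V_t$ with empty sets so that it has exactly $n$ parts. Its *signature* is the multiset of the rounded profiles of these parts. There are at most $(n+1)^R$ signatures.

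We compute a list $\mathcal L_t$ containing at most one partition of $V_t$ per signature. At a leaf, the list contains the only partition.

At an internal node, consider all $\Pi_1\in\mathcal L_{t_1}$ and $\Pi_2\in\mathcal L_{t_2}$. A pairing of their parts determines an $R\times R$ matrix, which says how often each two rounded profiles are paired. Enumerate the non-negative integer matrices whose row and column sums match the two signatures. There are at most $(n+1)^{R^2}$ of them. For each, choose any pairing that realizes it and unite the paired parts. Keep one of the resulting partitions for each signature.

The total time is $n^{O(R^2)}$, as required.

*Correctness.* We show by induction that if $t$ has height $i$, then every padded partition $\Pi$ of $V_t$ can be matched, part by part, to a member of $\mathcal L_t$ with $(1+\eta)^{2i}$-similar parts. This is clear at the leaves.

At an internal node, the restrictions of $\Pi$ to the children are matched to some $\Pi_1\in\mathcal L_{t_1}$ and $\Pi_2\in\mathcal L_{t_2}$. The partition $\Pi$ induces a pairing of their parts. By (∗), the unions of these pairs are $(1+\eta)^{2i-2}$-similar to the parts of $\Pi$.

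The algorithm tries a pairing with the same matrix. By (∗), passing to this pairing costs a factor $1+\eta$. Passing to the stored partition with the same signature costs one more factor $1+\eta$. This completes the induction.

At the root, each $\#\varphi_i(C)$ is a sum of entries $N_\tau(C)$, and $(1+\eta)^{2hr}\le e^{\varepsilon/2}\le1+\varepsilon$. We output the list of the root with the empty parts removed. ∎

No list of polynomial length can have this property, even for an edgeless network and the formula $x\in X$. There are $n^{\Omega(\log n)}$ multisets of powers of 4 with sum $n$, and no outcome imitates two of them as multisets of coalition sizes.

### 4.3 Approximation Schemes

**Theorem 12.** *Fix $k$ and a non-trivial scoring vector $s$, closed or open. On networks of clique-width at most $k$, one can compute in time $2^{(\log n/\varepsilon)^{O(1)}}$ an outcome $\Pi'$ such that*
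$$\mathrm{SW}(\Pi')\ge\mathrm{OPT}(G)-\varepsilon\,\mathrm{SW}^+(\Pi)$$
*for every optimal outcome $\Pi$. If $s$ is tame, one can achieve $\mathrm{SW}(\Pi')\ge(1-\varepsilon)\mathrm{OPT}(G)$ within the same time bound.*

*Proof.* The following properties of two agents of $X$ are MSO-definable: having distance exactly $d$ in $G[X]$, for each $d\le\delta$; having a finite distance greater than $\delta$; and being disconnected in $G[X]$. Apply Theorem 11 to these formulas with accuracy $\varepsilon/2$, and return a listed outcome of maximum welfare.

Let $\Pi$ be optimal, so that $\mathrm{SW}^-(\Pi)\le\mathrm{SW}^+(\Pi)$. Its imitation on the list has no pair of score $-\infty$, because zero counts are preserved. The imitation therefore has welfare at least
$$(1-\varepsilon/2)\,\mathrm{SW}^+(\Pi)-(1+\varepsilon/2)\,\mathrm{SW}^-(\Pi)\ge\mathrm{OPT}(G)-\varepsilon\,\mathrm{SW}^+(\Pi).$$

Now let $s$ be tame. If it has no negative entry, then $\mathrm{SW}^+(\Pi)=\mathrm{OPT}(G)$.

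Otherwise, consider a coalition $C\in\Pi$ with $|C|\ge2$. The network $H=G[C]$ has clique-width at most $k$, and the optimality of $\Pi$ gives $\mathrm{SW}(H)=\mathrm{OPT}(H)\ge0$. Lemma 4, or Lemma 5 together with $\mathrm{SW}^+(H)\le s_1|C|^2$, gives $\mathrm{SW}^+(H)=O(\log n)\cdot\mathrm{SW}(H)$.

Summing over the coalitions, $\mathrm{SW}^+(\Pi)=O(\log n)\cdot\mathrm{OPT}(G)$. It remains to run the algorithm with $\varepsilon$ divided by this logarithmic factor. ∎

The meta-theorem also applies to the earlier, normalized models and to two classical clustering problems.

**Corollary 13.** *On networks of bounded clique-width, each of the following problems has a QPTAS:*

1. *maximizing welfare when utilities are divided by the coalition size, for any fixed non-negative scores that vanish beyond some distance;*
2. *maximizing welfare under the Brânzei–Larson utility;*
3. *minimizing the number of modified edges in Cluster Editing and in Cluster Deletion.*

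*Proof.* (1) Apply Theorem 11 to the size of a coalition and to its numbers of pairs at each relevant distance. The welfare of each coalition is preserved within a factor $(1+\varepsilon)^2$.

(2) Remove the isolated agents, which are best left alone. The remaining network has a spanning forest of stars with at least two agents each. A star on $c\ge2$ agents has welfare at least $(c-1)(c+2)/(2c)\ge c/2$. Hence $\mathrm{OPT}\ge n/2$. Ignoring distances greater than $\lceil1/\varepsilon\rceil$ lowers the welfare of any outcome by at most $\varepsilon n\le2\varepsilon\,\mathrm{OPT}$. Now apply (1).

(3) For a cluster $C$, count the edges leaving $C$ and the pairs of distinct non-adjacent agents in $C$. The editing cost is half the sum of these counts over all clusters, so Theorem 11 preserves it within a factor $1+\varepsilon$. Cluster Deletion also requires the second count to be zero, and this is preserved exactly. ∎

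## 5 Conclusions and Future Research Directions

Unless P = NP, the polynomial algorithm for bounded treewidth extends to bounded clique-width for no non-trivial scoring vector. Approximation behaves differently. On these networks, quasi-polynomial time suffices to approximate welfare arbitrarily well for the Brânzei–Larson function and for all tame vectors.

Three questions remain open. The first is whether these schemes can run in polynomial time. The lower bound on the length of the list in Theorem 11 does not rule this out for an individual objective.

The second concerns the vectors that are not tame. For $(1,-\lambda)$ with $\lambda$ a positive integer, a balanced complete $(\lambda+1)$-partite network has optimal welfare linear in its size, while its grand coalition has quadratically many positive pairs. So the conclusion of Lemma 5 fails. We do not know whether approximation is actually hard in this case.

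Finally, our schemes impose no stability constraint. Nash stability depends on exact comparisons of utilities, and approximating the best Nash stable outcome appears to need other methods.

## References

1. H.-J. Bandelt and H. M. Mulder. Distance-hereditary graphs. *J. Combin. Theory Ser. B* 41, 1986.
2. S. Brânzei and K. Larson. Social distance games. *IJCAI*, 2011.
3. B. Courcelle, J. A. Makowsky and U. Rotics. Linear time solvable optimization problems on graphs of bounded clique-width. *Theory Comput. Syst.* 33, 2000.
4. B. Courcelle and S. Olariu. Upper bounds to the clique width of graphs. *Discrete Appl. Math.* 101, 2000.
5. B. Courcelle and R. Vanicat. Query efficient implementation of graphs of bounded clique-width. *Discrete Appl. Math.* 131, 2003.
6. C. Dallard, D. Paulusma and E. J. van Leeuwen. Determining the complexity of Chromatic Sum in classes defined by a set of forbidden graphs. arXiv:2607.00263.
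7. J. Dreier, R. Ganian and T. Hamm. Approximate evaluation of quantitative second order queries. arXiv:2305.02056.
8. M. Flammini, B. Kodric, M. Olsen and G. Varricchio. Distance hedonic games. *SOFSEM*, 2021.
9. N. Galesi, T. Huynh, A. Patey and F. Ranjbar. Cluster deletion in cographs, permutation graphs, and graphs with bounded clique number. arXiv:2505.00922.
10. R. Ganian, T. Hamm, D. Knop, S. Roy, Š. Schierreich and O. Suchý. Maximizing social welfare in score-based social distance games. *TARK*, EPTCS 379, 2023. Full version: arXiv:2312.07632.
11. Y. Gao, D. R. Hare and J. Nastos. The cluster deletion problem for cographs. *Discrete Math.* 313, 2013.
12. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
13. M. C. Golumbic and U. Rotics. On the clique-width of some perfect graph classes. *Int. J. Found. Comput. Sci.* 11, 2000.
14. A. Jayaprakash and M. R. Salavatipour. Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension. *SODA*, 2022.
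15. A. L. Konstantinidis and C. Papadopoulos. Cluster deletion on interval graphs and split related graphs. *Algorithmica* 83, 2021.
16. M. Lafond, A. López Sánchez and W. Luo. Cluster editing on cographs and related classes. *STACS*, 2025.
17. M. Lampis. Parameterized approximation schemes using graph widths. *ICALP*, 2014.
18. J. A. Makowsky. Algorithmic uses of the Feferman–Vaught theorem. *Ann. Pure Appl. Logic* 126, 2004.
19. S. Oum and P. Seymour. Approximating clique-width and branch-width. *J. Combin. Theory Ser. B* 96, 2006.
20. M. Rao. MSOL partitioning problems on graphs of bounded treewidth and clique-width. *Theoret. Comput. Sci.* 377, 2007.
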